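# A DATA-RATE THEOREM FOR PARTIALLY OBSERVED LINEAR STOCHASTIC EVOLUTION CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong an observation must be to keep a linear stochastic evolution equation bounded in mean square. The $C_0$-semigroup is arbitrary, the noise is additive and Hilbert–Schmidt, and the system is exponentially stabilizable under full observation. The observation is either a controlled signal in white noise, whose rate is half its mean power, or the output of a randomized digital coder, whose rate is averaged over time. Both models have the same critical rate, and we compute it from the transfer function of the noise. When finite, it is the classical sum over the unstable poles plus a boundary term that vanishes in finite dimensions. The boundary term can take any positive value even when the spectrum is $\{0\}$. For bounded semigroups the critical rate is zero or infinite, according to a logarithmic integral test. In particular, a vibrating string with a scalar additive noise can be stabilized through a bounded sensor if and only if the noise profile has an absolutely convergent sine series.

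**Mathematics Subject Classification.** 93E15, 93E11, 60H15, 94A17.

**Keywords and phrases:** Data-rate theorem, stochastic evolution equation, partial observation, controlled sensor, stochastic wave equation.

## 1. Introduction

Consider the controlled stochastic evolution equation

$$
\begin{cases} \mathrm dx(t)=(Ax(t)+Bu(t))\,\mathrm dt+b\,\mathrm dW_1(t),\\ x(0)=x_0,\end{cases}\tag{1.1}
$$

in a Hilbert space $H$. The controller sees only the possibly infinite-dimensional process

$$
y(t)=\int_0^t h(s)\,\mathrm ds+\widehat W(t),\tag{1.2}
$$

whose drift may depend on the state and on the controller's decisions. The cost is

$$
\mathcal J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|x(t)|^2\,\mathrm dt.\tag{1.3}
$$

We ask how large $h$ must be for (1.3) to be finite. We ask the same question when (1.2) is replaced by a digital channel.

Partially observed linear systems in infinite dimensions were studied by Bensoussan and Viot [1]. Wu and Yang [2] recently extended the maximum principle of Li and Tang [3] to nonlinear evolution equations; see also Cao, Qian and Yin [4]. In [2] the observation is infinite-dimensional, its drift is controlled and bounded, and the example is a stochastic wave equation. A maximum principle describes the best control, but does not tell how good it is. A bounded drift delivers information at a finite rate, while a wave equation has infinitely many undamped modes. It is therefore unclear whether any sensor of this kind can keep the energy bounded, even when the noise is additive.

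In finite dimensions the answer is the data-rate theorem: the critical rate is the sum of the real parts of the unstable eigenvalues. For digital channels it is due to Wong and Brockett [5], Tatikonda and Mitter [6] and, in mean square, Nair and Evans [7]. Braslavsky, Middleton and Freudenberg [8] treated Gaussian channels. Later work covers directed information [9], exact alphabet sizes [10] and nonlinear sensing [11]. For deterministic semigroups with a finite-dimensional unstable part, Hoock [12] obtained entropy formulas of the same form. We know of no data-rate theorem for general stochastic evolution equations.

We prove one, and the classical formula turns out to be incomplete. Assume that $b$ is Hilbert–Schmidt and $(A,B)$ is exponentially stabilizable. Let $G(s)=(s-A)^{-1}b$. Theorem 4.8 shows that the critical rate of both observation models is

$$
R^*=\sum_j\operatorname{Re}\lambda_j+\lim_{\gamma\downarrow0}\limsup_{\sigma\downarrow0}\frac1{4\pi}\int_{\mathbb R}\log\det\big(I+\gamma^2G(\sigma+i\omega)^*G(\sigma+i\omega)\big)\,\mathrm d\omega .\tag{1.4}
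$$

Here $\lambda_j$ are the poles of $G$ in the open right half-plane. If $G$ has no continuation there of the kind specified in Definition 3.4, the critical rate is infinite. Rates are time averages, and the digital coder may randomize and use time-varying alphabets. The lower bound holds for all nonlinear sensors and controllers with memory.

The second term in (1.4) has the following consequences.

- For $\kappa$ times the Volterra operator with constant noise profile, the spectrum is $\{0\}$ and no solution grows exponentially, yet $R^*=\kappa/2$ (Proposition 5.2).
- For bounded semigroups $R^*\in\{0,\infty\}$, and a logarithmic integral decides which (Theorem 4.9).
- A string shaken by a spatially uniform white-noise force cannot be stabilized at any finite rate. If the force profile has an absolutely convergent sine series, an arbitrarily weak, bounded, smooth sensor suffices (Proposition 5.4).

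Our method compares every observation with a reference observation of the whole state in strong white noise. The information rate of the reference is computed from the theorems of Duncan [13] and Kac, Murdock and Szegő [14]; for stationary scalar signals this gives the Yovits–Jackson formula [15]. For the digital channel we replace the reference by finitely many scalar measurements per period (Lemma 4.6). The counting argument there resembles the determinant argument of [16]. Quantizing innovations is an idea of Borkar and Mitter [17], and our binary words form a Golomb code [18].

Section 2 collects the tools and Section 3 formulates the problem. Section 4 proves the data-rate theorem. Section 5 contains two examples.

We use the following notation. Hilbert spaces are separable and real, and are complexified when a frequency variable appears.

- $\mathscr L(V;H)$, $\mathscr L_2(V;H)$: bounded and Hilbert–Schmidt operators, with norms $|\cdot|$ and $|\cdot|_2$.
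- $s_1(X)\ge s_2(X)\ge\cdots$: the singular values of $X$.
- $\mathbb C_\sigma=\{\operatorname{Re}s>\sigma\}$, and $H^2(\mathbb C_\sigma)$: the Hardy space of $\mathscr L_2$-valued functions on $\mathbb C_\sigma$.
- $\mathbf I(\cdot\,;\cdot)$: mutual information. Logarithms are natural.
- $\mathcal C$: a generic constant independent of time.

## 2. Preliminaries

### 2.1. A determinant functional

For a Hilbert–Schmidt operator $X$, put

$$\Phi(X)=\tfrac12\log\det(I+X^*X)=\tfrac12\sum_j\log(1+s_j(X)^2).$$

**Lemma 2.1.** *Let $X,Y$ be Hilbert–Schmidt and let $C$ be bounded. Then*

$$\tfrac12\log(1+|X|_2^2)\le\Phi(X)\le\tfrac12|X|_2^2,\qquad \Phi(CX)\le\max(1,|C|^2)\,\Phi(X),\tag{2.1}$$

$$|\Phi(X)-\Phi(Y)|\le\tfrac12(|X|_2+|Y|_2)\,|X-Y|_2 .\tag{2.2}$$

*If $Y$ has rank at most $n$, then*

$$|\Phi(X+Y)-\Phi(X)-\Phi(Y)|\le3n\log(1+|X|).\tag{2.3}$$

*Proof.* We use standard inequalities for singular values [19]. The bounds (2.1) follow from the definition and $s_j(CX)\le|C|s_j(X)$. For (2.2), apply the Cauchy–Schwarz inequality and $\sum_j(s_j(X)-s_j(Y))^2\le|X-Y|_2^2$.

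The function $\varphi(s)=\frac12\log(1+s^2)$ satisfies $|\varphi(s)-\varphi(s')|\le\log(1+|s-s'|)$. Since $|s_j(X+Y)-s_j(Y)|\le|X|$, the first $n$ terms of $\Phi(X+Y)$ sum to $\Phi(Y)$ within $n\log(1+|X|)$. For $j>n$ we have $s_{j+n}(X)\le s_j(X+Y)\le s_{j-n}(X)$. So the sum of the remaining terms lies between $\Phi(X)-2n\varphi(|X|)$ and $\Phi(X)$. □

The next lemma is the limit theorem of [14] for operator-valued kernels.

**Lemma 2.2.** *Let $k\in L^2(\mathbb R;\mathscr L_2(V;H))$ and $\hat k(\omega)=\int e^{-i\omega t}k(t)\,\mathrm dt$. Let $\mathcal K_T:L^2(0,T;V)\to L^2(0,T;H)$ have kernel $k(t-s)$. Then $|\mathcal K_T|_2^2\le T|k|_{L^2}^2$ and*

$$\lim_{T\to\infty}\frac{\Phi(\mathcal K_T)}T=\frac1{2\pi}\int_{\mathbb R}\Phi(\hat k(\omega))\,\mathrm d\omega .$$

*Proof.* The norm bound is immediate. By (2.2) and Plancherel's theorem, both $\Phi(\mathcal K_T)/T$ and the integral are continuous in $k\in L^2$, uniformly in $T$. We may therefore assume that $k$ is matrix-valued, bounded and compactly supported.

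For $m\ge1$, the trace of $(\mathcal K_T^*\mathcal K_T)^m$ is the integral over $[0,T]^{2m}$ of a bounded, translation-invariant function supported near the diagonal. Hence it equals $\frac T{2\pi}\int\operatorname{tr}(\hat k^*\hat k)^m\,\mathrm d\omega+O(1)$. Both $|\mathcal K_T|$ and $|\hat k(\omega)|$ are at most $|k|_{L^1}$. It remains to approximate $r^{-1}\log(1+r)$ uniformly by polynomials on $[0,|k|_{L^1}^2]$. □

### 2.2. Information in white noise

We use the chain rule, the data processing inequality and the formulas for Gaussian channels freely [20]. A cylindrical Brownian motion is identified with the sequence of its coordinates.

**Lemma 2.3** ([13]). *Let $z(t)=\int_0^tf\,\mathrm ds+W(t)$, where $W$ is a finite-dimensional Brownian motion independent of $f$, and $\mathbb E\int_0^T|f|^2\,\mathrm dt<\infty$. Then*

$$\mathbf I(f;z_{[0,T]})=\tfrac12\,\mathbb E\int_0^T\big|f(t)-\mathbb E[f(t)\mid z_{[0,t]}]\big|^2\,\mathrm dt.$$

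**Lemma 2.4** ([21, 22]). *Let $(W_1,\widehat W)$ be a cylindrical Brownian motion for some filtration, let $h$ be progressive, and define $y$ by (1.2). Then*

$$\mathbf I\big((W_1)_{[0,T]};y_{[0,T]}\big)\le\tfrac12\,\mathbb E\int_0^T|h|^2\,\mathrm dt.$$

Indeed, by Föllmer's inequality (see [22]), the right side bounds the relative entropy of any finite set of coordinates of $(W_1,y)$ with respect to Wiener measure. Mutual information is at most the relative entropy with respect to any product measure.

### 2.3. Riccati equation and analytic Fredholm theorem

**Lemma 2.5** ([23], Sects. 6.1–6.2). *Let $A$ generate a $C_0$-semigroup on $H$, let $b$ be bounded, and let $\gamma>0$. There are nonnegative operators $P_\gamma(t)\in\mathscr L(H)$ such that*

$$\langle P_\gamma(t)p_0,p_0\rangle=\min_{v\in L^2(0,t;H)}\int_0^t(|b^*p|^2+|v|^2)\,\mathrm ds,\qquad p'=A^*p+\gamma v,\quad p(0)=p_0.\tag{2.4}$$

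*If they are uniformly bounded, they increase strongly to an operator $P_\gamma$ that gives the minimum for $t=\infty$. This minimum is attained by the feedback $v=-\gamma P_\gamma p$. As forms on $D(A^*)$,*

$$AP_\gamma+P_\gamma A^*+bb^*=\gamma^2P_\gamma^2.\tag{2.5}$$

**Lemma 2.6** ([24], Sect. XI.8). *Let $M$ be holomorphic on a connected open set, with values in the compact operators. Suppose that $I-M(s)$ is invertible at one point. Then $(I-M)^{-1}$ is meromorphic, and the coefficients of its principal parts have finite rank.*

## 3. Statement of the problem

Let $H,U,V_1$ be Hilbert spaces, let $W_1$ be a cylindrical Brownian motion on $V_1$, and let $x_0\in H$.

**Condition 3.1.** *The operator $A$ generates a $C_0$-semigroup $S(\cdot)$ on $H$, $b\in\mathscr L_2(V_1;H)$ and $B\in\mathscr L(U;H)$. There is $F\in\mathscr L(H;U)$ such that $A+BF$ generates an exponentially stable semigroup.*

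This condition is in force from now on. Controls have locally integrable paths. The mild solution of (1.1) is $x=\xi+x^u$, where

$$\xi(t)=\int_0^tS(t-s)b\,\mathrm dW_1(s),\qquad x^u(t)=S(t)x_0+\int_0^tS(t-s)Bu(s)\,\mathrm ds .$$

**Definition 3.2.** A *white-noise scheme* consists of:

- a Hilbert space $V_2$ and a filtered probability space on which $(W_1,\widehat W)$ is a cylindrical Brownian motion on $V_1\times V_2$;
- a progressive $V_2$-valued process $h$;
- a control $u$ that is progressive for the filtration generated by (1.2).

Put $\mathcal N_T=\frac12\mathbb E\int_0^T|h|^2\,\mathrm dt$.

On every finite horizon this includes the sensors $h(t,x(t),u(t))$ of [2], under the measure denoted there by $\mathbb P^u$. The bound $|h|\le\mathcal C_L$ in [2, Condition 3.4] gives $\mathcal N_T\le\mathcal C_L^2T/2$.

**Definition 3.3.** A *digital scheme* consists of a period $\tau>0$, deterministic finite alphabets $\mathcal A_k$, a coder and a controller. At time $k\tau$, $k\ge1$, the coder sends a symbol of $\mathcal A_k$. The symbol is a measurable function of $x_{[0,k\tau]}$, the earlier symbols and a private random seed independent of $W_1$. The control $u(t)$ is a measurable function of $t$ and the symbols sent up to time $t$. Put $\mathcal N_T=\sum_{k\tau\le T}\log\#\mathcal A_k$.

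In both cases the *rate* is $\limsup_{T\to\infty}\mathcal N_T/T$, and the scheme is *stabilizing* if $\mathcal J<\infty$. The problem is to find the infimum of the rates of stabilizing schemes.

For large $\operatorname{Re}s$, let $G(s)=(s-A)^{-1}b$.

**Definition 3.4.** The pair $(A,b)$ is *tame* if $G$ extends meromorphically to $\mathbb C_0$ with the following properties.

1) Each $\mathbb C_\sigma$, $\sigma>0$, contains finitely many poles, and their principal parts have coefficients of finite rank. Denote the sum of these principal parts by $G_\sigma$.

2) If $\sigma>0$ is not the real part of a pole, then $G-G_\sigma\in H^2(\mathbb C_\sigma)$.

Below, $\sigma$ always avoids the real parts of the poles. The rational function $G_\sigma$ has a minimal realization $C_\sigma(s-A_\sigma)^{-1}b_\sigma$ with a matrix $A_\sigma$. We list the poles $\lambda_j\in\mathbb C_0$ with their algebraic multiplicities as eigenvalues of these matrices. If $|S(t)|=O(e^{\sigma t})$ for every $\sigma>0$, the pair is tame and has no poles.

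For a tame pair, define

$$J(\sigma,\gamma)=\frac1{2\pi}\int_{\mathbb R}\Phi(\gamma G(\sigma+i\omega))\,\mathrm d\omega,\qquad \Theta=\lim_{\gamma\downarrow0}\limsup_{\sigma\downarrow0}J(\sigma,\gamma),$$

$$R^*=\sum_j\operatorname{Re}\lambda_j+\Theta\in[0,\infty].\tag{3.1}$$

For any other pair, set $R^*=\infty$.

**Remark 3.5.** To construct a stabilizing scheme it suffices to estimate $\xi$. Let $\hat\xi$ be adapted to the received data, and put $e=\xi-\hat\xi$ and $\hat x=x^u+\hat\xi$. The linear Volterra equation $u=F\hat x$ defines an admissible control. Then $e=x-\hat x$ and

$$\mathrm dx=\big((A+BF)x-BFe\big)\,\mathrm dt+b\,\mathrm dW_1 .$$

Exponential stability gives

$$\mathcal J\le\mathcal C\Big(1+\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|e|^2\,\mathrm dt\Big).$$

If $\sup_t\mathbb E|e(t)|^2<\infty$, it gives the stronger property

$$\sup_{t\ge0}\mathbb E\big(|x(t)|^2+|u(t)|^2\big)<\infty.\tag{3.2}$$

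## 4. Data-rate theorem

### 4.1. The reference observation and the lower bound

For $\gamma>0$, let

$$z(t)=\gamma\int_0^t\xi(s)\,\mathrm ds+W'(t),$$

where $W'$ is a cylindrical Brownian motion on $H$, independent of everything else. Let $\mathcal G_T:L^2(0,T;V_1)\to L^2(0,T;H)$ have kernel $S(t-s)b\,\mathbf 1_{t>s}$, and put $D_T(\gamma)=\Phi(\gamma\mathcal G_T)$.

The Gaussian vector $\xi\in L^2(0,T;H)$ has covariance $\mathcal G_T\mathcal G_T^*$. Expanding it in eigenvectors of this covariance gives

$$D_T(\gamma)=\mathbf I(W_1;z_{[0,T]}).\tag{4.1}$$

**Lemma 4.1.** *The conditional covariance of $\xi(t)$ given $z_{[0,t]}$ is $P_\gamma(t)$. As $T\to\infty$, the ratio $D_T(\gamma)/T$ increases to*

$$\rho(\gamma):=\tfrac12\gamma^2\sup_t\operatorname{tr}P_\gamma(t).$$

*If $\rho(\gamma)<\infty$, the semigroup $S_\gamma$ generated by $A-\gamma^2P_\gamma$ satisfies*

$$\int_0^\infty\big(|S_\gamma(t)b|_2^2+\gamma^2|S_\gamma(t)P_\gamma|_2^2\big)\,\mathrm dt=\operatorname{tr}P_\gamma=\frac{2\rho(\gamma)}{\gamma^2}.\tag{4.2}$$

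*Proof.* For $p,v$ as in (2.4), the stochastic Fubini theorem gives

$$\langle p_0,\xi(t)\rangle+\int_0^t\langle v(t-s),\mathrm dz(s)\rangle=\int_0^t\langle b^*p(t-s),\mathrm dW_1(s)\rangle+\int_0^t\langle v(t-s),\mathrm dW'(s)\rangle .$$

The variance of the right side is the cost in (2.4). Gaussian conditional expectations are best linear estimates, so the first assertion follows.

Apply Lemma 2.3 to the first $n$ coordinates of $z$ and let $n\to\infty$. By (2.2) and martingale convergence,

$$D_T(\gamma)=\tfrac12\gamma^2\int_0^T\operatorname{tr}P_\gamma(t)\,\mathrm dt.$$

The integrand is nondecreasing by (2.4), which proves the second assertion. Finally, the optimal trajectory for $t=\infty$ in Lemma 2.5 is $S_\gamma(\cdot)^*p_0$. Summing its cost over an orthonormal basis gives (4.2). □

The function $\rho$ is nondecreasing. By (2.1), it is finite either for all $\gamma>0$ or for none.

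**Lemma 4.2.** *Every scheme of either kind satisfies, for all $T,\gamma>0$,*

$$D_T(\gamma)\le\mathcal N_T+\frac{\gamma^2}2\,\mathbb E\int_0^T|x(t)|^2\,\mathrm dt.\tag{4.3}$$

*Proof.* Let $Y$ denote the data received up to time $T$. Then $\mathbf I(\xi_{[0,T]};Y)\le\mathcal N_T$. This follows from Lemma 2.4 for a white-noise scheme, and from counting messages for a digital scheme.

Let $X$ and $\widehat X$ be the first $n$ coordinates of $\xi$ and $-x^u$ in an eigenbasis of $\mathcal G_T\mathcal G_T^*$. The vector $\widehat X$ is a function of $Y$. Put $Z=\gamma X+N$, where $N$ is an independent standard Gaussian vector. Then

$$\tfrac12\sum_{j\le n}\log\big(1+\gamma^2s_j(\mathcal G_T)^2\big)=\mathbf I(X;Z)\le\mathbf I(X;Y)+\mathbf I(X;Z\mid Y).$$

The last term is at most the expected relative entropy of the law $N(\gamma X,I)$ with respect to $N(\gamma\widehat X,I)$. This equals

$$\tfrac12\gamma^2\,\mathbb E|X-\widehat X|^2\le\tfrac12\gamma^2\,\mathbb E\int_0^T|x|^2\,\mathrm dt.$$

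Let $n\to\infty$. □

### 4.2. The frequency formula

**Lemma 4.3.** *If $\rho(\gamma)<\infty$, then $(A,b)$ is tame.*

*Proof.* Let $N(s)$ and $M(s)$ be the Laplace transforms of $S_\gamma(t)b$ and $\gamma^2S_\gamma(t)P_\gamma$. By (4.2), both belong to $H^2(\mathbb C_0)$. For large $\operatorname{Re}s$, the resolvent identity gives

$$(I-M(s))G(s)=N(s).$$

For each $\sigma>0$, the Riemann–Lebesgue lemma shows that $M(s)\to0$ as $|s|\to\infty$ in $\overline{\mathbb C}_\sigma$. By Lemma 2.6, the function $(I-M)^{-1}N$ is a meromorphic extension of $G$ with property 1).

The function $G-G_\sigma$ is holomorphic near $\overline{\mathbb C}_\sigma$. Outside a bounded set, its Hilbert–Schmidt norm is at most $2|N(s)|_2+\mathcal C/|s|$. This gives property 2). □

**Lemma 4.4.** *If $(A,b)$ is tame, then for every $\gamma>0$,*

$$\rho(\gamma)=\sum_j\operatorname{Re}\lambda_j+\limsup_{\sigma\downarrow0}J(\sigma,\gamma).\tag{4.4}$$

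*Consequently $\lim_{\gamma\downarrow0}\rho(\gamma)=R^*$ for every pair $(A,b)$.*

*Proof.* A superscript $\sigma$ indicates that $A$ is replaced by $A-\sigma$.

*Step 1: removing the damping.* Multiplying a pair $(p,v)$ in (2.4) by $e^{-\sigma s}$ gives an admissible pair for $A-\sigma$ with no greater cost. Hence $\rho^\sigma(\gamma)\le\rho(\gamma)$. On the other hand, $\rho^\sigma(\gamma)\ge D_T^\sigma(\gamma)/T$ for every $T$, and $D_T^\sigma(\gamma)\to D_T(\gamma)$ as $\sigma\downarrow0$ by (2.2). Therefore

$$\lim_{\sigma\downarrow0}\rho^\sigma(\gamma)=\rho(\gamma).\tag{4.5}$$

*Step 2: separating the poles.* Put $\Lambda=A_\sigma-\sigma$. This is an $n\times n$ matrix with spectrum in $\mathbb C_0$. By the Paley–Wiener theorem,

$$e^{-\sigma t}S(t)b=C_\sigma e^{t\Lambda}b_\sigma+k(t),\qquad t>0,$$

with $k\in L^2(0,\infty;\mathscr L_2)$. Extend $k$ by $k(t)=-C_\sigma e^{t\Lambda}b_\sigma$ for $t<0$. Then $k\in L^2(\mathbb R;\mathscr L_2)$ and $\hat k(\omega)=G(\sigma+i\omega)$. Moreover,

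$$\mathcal G_T^\sigma=\mathcal K_T+\mathcal F_T,$$

where $\mathcal F_T$ has kernel $C_\sigma e^{(t-s)\Lambda}b_\sigma$ on the whole square $[0,T]^2$.

The nonzero singular values of $\mathcal F_T$ are those of $O_T^{1/2}e^{T\Lambda}Q_T^{1/2}$, where

$$O_T=\int_0^Te^{-t\Lambda^*}C_\sigma^*C_\sigma e^{-t\Lambda}\,\mathrm dt,\qquad Q_T=\int_0^Te^{-t\Lambda}b_\sigma b_\sigma^*e^{-t\Lambda^*}\,\mathrm dt .$$

By minimality, these matrices have positive definite limits. All $n$ singular values therefore tend to infinity, and their product is comparable to $|\det e^{T\Lambda}|$. Thus

$$\Phi(\gamma\mathcal F_T)=T\operatorname{Re}\operatorname{tr}\Lambda+O(1).$$

*Step 3: passing to the limit.* Since $|\mathcal K_T|=O(\sqrt T)$, inequality (2.3) gives

$$D_T^\sigma(\gamma)=\Phi(\gamma\mathcal K_T)+\Phi(\gamma\mathcal F_T)+O(\log T).$$

By Lemma 2.2,

$$\rho^\sigma(\gamma)=\sum_j(\operatorname{Re}\lambda_j-\sigma)^++J(\sigma,\gamma).$$

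Both terms are nonnegative, and the first increases to $\sum_j\operatorname{Re}\lambda_j$ as $\sigma\downarrow0$. Now (4.5) gives (4.4). If the pair is not tame, then $\rho\equiv\infty$ by Lemma 4.3. □

### 4.3. Construction of stabilizing schemes

We first describe a family of white-noise schemes with $V_2=H$. Given $K\in\mathscr L_2(H;H)$ and a Lipschitz map $f:H\to H$, let $e$ be the mild solution of

$$\mathrm de=(Ae-Kf(e))\,\mathrm dt+b\,\mathrm dW_1-K\,\mathrm d\widehat W,\qquad e(0)=0.\tag{4.6}$$

Take $h=f(e)$. Then $\hat\xi=\xi-e$ equals $\int_0^tS(t-s)K\,\mathrm dy(s)$, so it is adapted to $y$ and Remark 3.5 applies. The sensor is $h=f(x-\hat x)$. It has no memory, and the controller steers it through the additional control variable $\hat x$.

**Lemma 4.5.** *If $\rho(\gamma)<\infty$, there is a white-noise scheme of rate at most $\rho(\gamma)$ that satisfies (3.2).*

*Proof.* Take $K=\gamma P_\gamma$ and $f(e)=\gamma e$. By (4.2) and the Itô isometry, $\mathbb E|e(t)|^2\le2\rho(\gamma)/\gamma^2$ for all $t$. □

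This sensor reads infinitely many directions at once, each with low precision, so it cannot be quantized coordinate by coordinate. The next lemma replaces it by a few precise measurements.

Fix $\tau>0$ and $L\ge4$. Let $\zeta_1,\zeta_2,\dots$ be independent standard Gaussian variables, independent of $W_1$.

**Lemma 4.6.** *Suppose that $\rho(\gamma)<\infty$. There is a deterministic, possibly finite, sequence of integers $1\le k_1\le k_2\le\cdots$ and vectors $c_j\in H$ such that the measurements*

$$\mu_j=\langle c_j,\xi(k_j\tau)\rangle+\zeta_j$$

*have the following properties. Write $n_k=\#\{j:k_j\le k\}$.*

*1) The conditional variance of $\mu_j$ given $\mu_1,\dots,\mu_{j-1}$ is $L$.*

*2) The conditional covariance of $\xi(k\tau)$ given $\mu_1,\dots,\mu_{n_k}$ is at most $LP_\gamma$.*

*3) $n_k\log(L/2)\le2k\tau\rho(\gamma)$.*

*Proof.* We choose the measurements one at a time. At time $k\tau$, let $\Sigma$ be the conditional covariance of $\xi(k\tau)$ given those chosen so far. It is deterministic, since all variables are jointly Gaussian.

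If $\Sigma\le(L-1)P_\gamma$, pass to time $(k+1)\tau$. Otherwise, after scaling, there is $c\in H$ with

$$\langle\Sigma c,c\rangle=L-1,\qquad\langle P_\gamma c,c\rangle\le1 .$$

Add the measurement with this vector at time $k\tau$, update $\Sigma$, and repeat the test. Property 1) holds by construction.

Suppose that $\mu=(\mu_1,\dots,\mu_n)$ has been chosen at times not exceeding $T=k\tau$. By 1), its differential entropy is $\frac n2\log(2\pi eL)$. By Lemma 4.1,

$$\operatorname{Var}(\mu_j\mid z_{[0,T]})\le\langle P_\gamma(k_j\tau)c_j,c_j\rangle+1\le2 .$$

So the conditional entropy of $\mu$ given $z_{[0,T]}$ is at most $\frac n2\log(4\pi e)$. Since $\mu$ and $z$ are conditionally independent given $W_1$, (4.1) yields

$$\frac n2\log\frac L2\le\mathbf I(\mu;z_{[0,T]})\le D_T(\gamma)\le T\rho(\gamma).$$

Hence only finitely many measurements are added at each time, and 2) and 3) follow. □

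**Lemma 4.7.** *If $R>\rho(\gamma)$, there is a digital scheme of rate less than $R$ that satisfies (3.2).*

*Proof.* Choose $a>0$ with $|S(t)|\le\mathcal Ce^{at}$. Fix $\tau>0$, an integer $r\ge1$ with $4^{r-1}>4a\tau$, and an integer $\ell\ge1$. Apply Lemma 4.6 with $L=4^\ell$.

*Step 1: the Gaussian model.* The innovations $\iota_j=\mu_j-\mathbb E[\mu_j\mid\mu_1,\dots,\mu_{j-1}]$ are independent with law $N(0,L)$. There are deterministic numbers $a_{ji}$ and vectors $f_{kj}\in H$ such that

$$\iota_j=\langle c_j,\xi(k_j\tau)\rangle-\sum_{i<j}a_{ji}\iota_i+\zeta_j,$$

and such that the centered Gaussian vector $\xi(k\tau)-\sum_{j\le n_k}f_{kj}\iota_j$ has covariance at most $LP_\gamma$.

*Step 2: rounding in place of measurement noise.* The coder can compute $u$, and hence $\xi=x-x^u$. Let its seed be a sequence of independent uniform variables $\vartheta_j$ on $[0,1]$. It computes

$$w_j=\langle c_j,\xi(k_j\tau)\rangle-\sum_{i<j}a_{ji}q_i,\qquad q_j=\lfloor w_j+\vartheta_j\rfloor\in\mathbb Z .$$

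Put $\xi_k=\sum_{j\le n_k}f_{kj}q_j$ and $e_k=\xi(k\tau)-\xi_k$, with $\xi_0=e_0=0$.

The rounding error $\eta_j=q_j-w_j$ lies in $[-1,1]$. It has mean zero given $W_1,\vartheta_1,\dots,\vartheta_{j-1}$. Hoeffding's lemma therefore gives

$$\mathbb E\Big[\exp\Big(\sum_j\theta_j\eta_j\Big)\Bigm|W_1\Big]\le\exp\Big(\frac12\sum_j\theta_j^2\Big)=\mathbb E\exp\Big(\sum_j\theta_j\zeta_j\Big)$$

for every finite real sequence $(\theta_j)$. Now $q_j$ and $e_k$ are the same linear functions of $(\xi,\eta)$ as their Gaussian counterparts are of $(\xi,\zeta)$. Consequently

$$\mathbb E\,e^{\sum_j\theta_jq_j}\le e^{\frac L2\sum_j\theta_j^2},\qquad\mathbb E\,e^{\langle p,e_k\rangle}\le e^{\frac L2\langle P_\gamma p,p\rangle}\quad(p\in H).$$

Integrate the first bound over independent $\theta_j\sim N(0,1/(2L))$. In the second, take $p$ along an orthonormal basis and use Minkowski's inequality. For any deterministic set $E$ of $n$ indices we obtain

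$$\mathbb E\exp\Big(\frac1{4L}\sum_{j\in E}q_j^2\Big)\le2^{n/2},\qquad\sup_k\mathbb E|e_k|^4\le\mathcal C(L\operatorname{tr}P_\gamma)^2.\tag{4.7}$$

*Step 3: transmission.* Write $|q_j|=2^{\ell+r}\alpha_j+\alpha_j'$ with integers $\alpha_j\ge0$ and $0\le\alpha_j'<2^{\ell+r}$. Encode $q_j$ by a sign bit, the $\ell+r$ bits of $\alpha_j'$, and $\alpha_j$ ones followed by a zero. This code is prefix-free. The word has length $\ell+r+2+\alpha_j$, and

$$\alpha_j\le\alpha_j^2\le\frac{q_j^2}{4^rL}.\tag{4.8}$$

At time $k\tau$ the coder appends the new words to a first-in, first-out buffer. It then sends the first

$$(n_k-n_{k-1})(\ell+r+3)+1$$

bits, padding with zeros if the buffer runs out. The receiver knows the numbers $n_k$. It can therefore discard the padding and tell when the buffer is empty.

Let $m(k)\in\{0,\dots,k\}$ be the last index at which the buffer was empty after transmission. Suppose that $m(k)=k-d$ with $d\ge1$, and put $n=n_k-n_{k-d}$. The $n$ words of the last $d$ periods then exceed the capacity of those periods, so their $\alpha_j$ sum to more than $n+d$. By (4.7), (4.8) and Markov's inequality,

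$$\mathbb P(m(k)=k-d)\le2^{n/2}e^{-4^{r-1}(n+d)}\le e^{-4^{r-1}d}.\tag{4.9}$$

*Step 4: estimation error and rate.* For $k\tau\le t<(k+1)\tau$, the receiver uses

$$\hat\xi(t)=S(t-m(k)\tau)\,\xi_{m(k)}.$$

On $\{m(k)=k-d\}$, the error $\xi(t)-\hat\xi(t)$ coincides with

$$S(t-(k-d)\tau)\,e_{k-d}+\int_{(k-d)\tau}^tS(t-s)b\,\mathrm dW_1(s).$$

By (4.7), this random vector has fourth moment at most $\mathcal Ce^{4a\tau d}$. The Cauchy–Schwarz inequality, (4.9) and the choice of $r$ give

$$\sup_t\mathbb E|\xi(t)-\hat\xi(t)|^2\le\mathcal C\sum_{d\ge0}\exp\big(2a\tau d-\tfrac12\,4^{r-1}d\big)<\infty .$$

Remark 3.5 now yields (3.2). By Lemma 4.6, the rate is at most

$$\frac{2(\ell+r+3)}{2\ell-1}\,\rho(\gamma)+\frac{\log2}\tau .$$

This is less than $R$ if we first take $\tau$ large, then fix $r$, and finally take $\ell$ large. □

### 4.4. The data-rate theorem

**Theorem 4.8.** *Let Condition 3.1 hold, and define $R^*$ by (3.1), with $R^*=\infty$ if $(A,b)$ is not tame.*

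*1) Every white-noise or digital scheme of rate less than $R^*$ satisfies*

$$\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T|x(t)|^2\,\mathrm dt=\infty .$$

*In particular, a sensor with $|h|\le\mathcal C_L$ can stabilize (1.1) only if $\mathcal C_L^2\ge2R^*$.*

*2) For every $R>R^*$ there are a white-noise scheme and a digital scheme, each of rate less than $R$, that satisfy (3.2).*

*Proof.* Let a scheme have rate $R<R^*$. By Lemmas 4.1 and 4.2,

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T|x|^2\,\mathrm dt\ge\frac{2(\rho(\gamma)-R)}{\gamma^2}\qquad\text{for all }\gamma>0.\tag{4.10}$$

Since $\rho(\gamma)\ge R^*$ by Lemma 4.4, letting $\gamma\downarrow0$ proves 1). For 2), choose $\gamma$ with $\rho(\gamma)<R$ and apply Lemmas 4.5 and 4.7. □

Inequality (4.10) holds for every scheme of rate at most $R<\infty$.

The theorem contains the classical formula. Suppose that $A$ is the direct sum of an $n\times n$ matrix and an exponentially stable generator. Then $G=G'+G''$, where $G'$ is rational of rank at most $n$ and $G''\in H^2(\mathbb C_0)$. We have

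$$\Phi(\gamma G)\le\tfrac n2\log(1+2\gamma^2|G'|^2)+\gamma^2|G''|_2^2.$$

Logarithmic singularities are integrable, so dominated convergence gives $\Theta=0$.

The next two results describe $R^*$ when there is no such decomposition.

**Theorem 4.9.** *Suppose that $\sup_t|S(t)|<\infty$. Then $R^*=0$ if*

$$\int_{\mathbb R}\sup_{\sigma>0}\log\det\big(I+G(\sigma+i\omega)^*G(\sigma+i\omega)\big)\,\mathrm d\omega<\infty,\tag{4.11}$$

*and $R^*=\infty$ otherwise.*

*Proof.* The pair is tame and has no poles, so $R^*=\Theta$.

Suppose that (4.11) holds. By (2.1), $\sup_\sigma|G(\sigma+i\omega)|_2<\infty$ for a.e. $\omega$. At such $\omega$, we have $\sup_\sigma\Phi(\gamma G(\sigma+i\omega))\to0$ as $\gamma\downarrow0$. Dominated convergence gives $\Theta=0$.

Conversely, suppose that $R^*<\infty$, so that $\rho(1)<\infty$. Let $M_0=\sup_t|S(t)|$. For $0<\sigma'<\sigma$,

$$G(\sigma+i\omega)=\big[I-(\sigma-\sigma')(\sigma+i\omega-A)^{-1}\big]\,G(\sigma'+i\omega).$$

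The bracket has norm at most $1+M_0$. By (2.1),

$$\sup_{\sigma>0}\Phi(G(\sigma+i\omega))\le(1+M_0)^2\liminf_{\sigma'\downarrow0}\Phi(G(\sigma'+i\omega)).$$

Fatou's lemma and (4.4) give (4.11). □

**Proposition 4.10.** *Suppose that $A$ is bounded, $A+A^*$ is of trace class, and the ranges of $S(t)b$, $t\ge0$, span a dense subspace of $H$. Then $R^*\ge\frac12\operatorname{tr}(A+A^*)$.*

*Proof.* We may assume that $\rho(\gamma)<\infty$. If $P_\gamma p=0$, then (2.4) gives $b^*S(t)^*p=0$ for all $t$, and so $p=0$. Hence $P_\gamma$ has an orthonormal eigenbasis $\psi_i$ with eigenvalues $p_i>0$. Testing (2.5) with $\psi_i$ and dividing by $p_i$ gives

$$\gamma^2p_i\ge\langle(A+A^*)\psi_i,\psi_i\rangle.$$

Summing over $i$ yields $2\rho(\gamma)\ge\operatorname{tr}(A+A^*)$. Let $\gamma\downarrow0$. □

Thus the observation must compensate for the expansion of volume even when no eigenvalue accounts for it. When $A+A^*\ge0$, the gap between this trace and the eigenvalue sum is the one that appears in Livšic's theorem on completeness of root vectors [19, Chap. V].

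## 5. Examples

Our first system has a positive, finite critical rate and no unstable spectrum.

**Example 5.1.** Let $H=U=L^2(0,1)$, $V_1=\mathbb R$ and $\kappa>0$. Consider

$$\mathrm dx(t,\zeta)=\Big(\kappa\int_0^\zeta x(t,\zeta')\,\mathrm d\zeta'+u(t,\zeta)\Big)\mathrm dt+\mathrm dW_1(t).\tag{5.1}$$

Without control, this is the hyperbolic equation $\partial_t\partial_\zeta x=\kappa x$ driven by noise at $\zeta=0$. Condition 3.1 holds with $B=I$ and $F=-(\kappa+1)I$. Since $|A^n|\le\kappa^n/n!$, the spectrum of $A$ is $\{0\}$ and $|S(t)|\le e^{2\sqrt{\kappa t}}$.

**Proposition 5.2.** *The critical rate of (5.1) is $R^*=\kappa/2$.*

*Proof.* The pair is tame and has no poles in $\mathbb C_0$. We have $G(s)(\zeta)=s^{-1}e^{\kappa\zeta/s}$. For $s=\sigma+i\omega$, put $g=2\kappa\sigma/(\sigma^2+\omega^2)$. Then

$$|G(s)|^2=\frac{e^g-1}{2\kappa\sigma}\le\frac{e^g}{\omega^2}.$$

If $2\kappa\sigma\le\gamma^2$, it follows that

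$$g\le\log\big(1+\gamma^2|G(s)|^2\big)\le g+\log(1+\gamma^2/\omega^2).$$

Since $\int g\,\mathrm d\omega=2\pi\kappa$ and $\int\log(1+\gamma^2/\omega^2)\,\mathrm d\omega=2\pi\gamma$, we get

$$\frac\kappa2\le J(\sigma,\gamma)\le\frac{\kappa+\gamma}2.$$

Hence $\Theta=\kappa/2$. □

Here the singular inner function $e^{-\kappa/s}$ plays the part that the Blaschke product of the unstable poles plays in finite dimensions.

Our second system is the counterpart, with additive noise, of the example in [2].

**Example 5.3.** On a bounded domain $\mathcal O\subset\mathbb R^n$, consider

$$\begin{cases}\mathrm dv_t=(\triangle v+u)\,\mathrm dt+b_0\,\mathrm dW_1(t)&\text{in }\mathcal O,\\ v=0&\text{on }\partial\mathcal O,\end{cases}\tag{5.2}$$

with $b_0\in\mathscr L_2(V_1;L^2(\mathcal O))$. The state $x=(v,v_t)$ lies in $H=H_0^1(\mathcal O)\times L^2(\mathcal O)$, with the energy norm. The generator is skew-adjoint, and the damping $u=-v_t$ verifies Condition 3.1.

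Let $(\phi_j)$ be an orthonormal basis of Dirichlet eigenfunctions, with $-\triangle\phi_j=\omega_j^2\phi_j$. Put

$$g_j=b_0^*\phi_j,\qquad\beta_j=|g_j|,\qquad\beta=\sum_j\beta_j.$$

The assumption on $b_0$ says only that $\sum_j\beta_j^2<\infty$.

Expansion in eigenvectors of $A$ gives

$$G(\sigma+i\omega)^*G(\sigma+i\omega)=\sum_jw_j(\sigma,\omega)\,g_j\otimes g_j,\qquad w_j(\sigma,\omega)=\frac12\sum_\pm\frac1{\sigma^2+(\omega\pm\omega_j)^2}.$$

By (4.4) and monotone convergence,

$$\rho(\gamma)=\frac1{4\pi}\int_{\mathbb R}\log\det\Big(I+\gamma^2\sum_jw_j(0,\omega)\,g_j\otimes g_j\Big)\,\mathrm d\omega.\tag{5.3}$$

By Theorem 4.9, $R^*=0$ if this integral is finite, and $R^*=\infty$ otherwise. In two cases the criterion becomes explicit and can be met by a bounded sensor.

**Proposition 5.4.** *1) Suppose that $\beta<\infty$. For every $\varepsilon>0$, equation (5.2) is stabilized through the sensor*

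$$h=\varepsilon\,\frac{x-\hat x}{\sqrt{1+|x-\hat x|^2}},\tag{5.4}$$

*where $\hat x$ is chosen by the controller. The cost satisfies $\mathcal J\le\mathcal C(1+\beta^2/\varepsilon^2)$, with $\mathcal C$ independent of $\varepsilon$.*

*2) Suppose that $\mathcal O$ is an interval, or that the vectors $g_j$ are mutually orthogonal. If $\beta=\infty$, no scheme of finite rate stabilizes (5.2). If $0<\beta<\infty$ and $R>0$ is small enough, every scheme of rate at most $R$ has $\mathcal J\ge c\beta^2/R$, with an absolute constant $c>0$.*

*Proof.* 1) Let $\Pi_j$ be the orthogonal projection onto the plane spanned by $(\phi_j,0)$ and $(0,\phi_j)$. The group $S$ acts on this plane by rotations. In (4.6) take

$$K=\sum_j\beta_j\Pi_j,\qquad f(e)=\varepsilon\chi e,\qquad\chi=(1+|e|^2)^{-1/2}.$$

The solution has finite moments of all orders on bounded time intervals. The component $e^j=\Pi_je$ is a two-dimensional Itô process whose diffusion matrix has trace $3\beta_j^2$. It vanishes if $\beta_j=0$. By Itô's formula,

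$$0\le\mathbb E|e^j(T)|^4\le\mathbb E\int_0^T\big(-4\varepsilon\beta_j\chi|e^j|^4+18\beta_j^2|e^j|^2\big)\,\mathrm dt .$$

Write $[X]=T^{-1}\mathbb E\int_0^TX\,\mathrm dt$. The Cauchy–Schwarz inequality gives

$$[|e^j|^2]^2\le[\chi|e^j|^4]\,[\chi^{-1}]\le\frac{9\beta_j}{2\varepsilon}\,[|e^j|^2]\,[\chi^{-1}].$$

Hence $[|e^j|^2]\le\frac{9\beta_j}{2\varepsilon}[\chi^{-1}]$. Summing over $j$ and using Jensen's inequality, we find

$$[|e|^2]\le\frac{9\beta}{2\varepsilon}\big(1+[|e|^2]\big)^{1/2}.$$

Thus $[|e|^2]\le1+(9\beta/(2\varepsilon))^2$ for every $T$. Remark 3.5 completes the proof.

2) On the interval $|\omega-\omega_j|<\gamma\beta_j$ we have $\gamma^2w_j(0,\omega)\beta_j^2\ge\frac12$.

If the $g_j$ are orthogonal, the determinant in (5.3) equals $\prod_j(1+\gamma^2w_j\beta_j^2)$. If $\mathcal O$ is an interval, the $\omega_j$ are equally spaced. The intervals above are then disjoint for small $\gamma$, and the determinant is at least $1+\gamma^2\sum_jw_j\beta_j^2$. In both cases, for small $\gamma$,

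$$\rho(\gamma)\ge c_0\gamma\beta,\qquad c_0=\frac{\log(3/2)}{2\pi}.$$

If $\beta=\infty$, then $R^*=\infty$. If $0<\beta<\infty$, take $\gamma=2R/(c_0\beta)$ in (4.10). This gives $\mathcal J\ge c_0^2\beta^2/(2R)$. □

The sensor (5.4) and its first two derivatives are bounded by a constant times $\varepsilon$, so it satisfies [2, Condition 3.4]. Its rate is at most $\varepsilon^2/2$. In the cases covered by part 2), its cost is therefore of optimal order as $\varepsilon\downarrow0$.

For a string on $(0,\pi)$ with scalar noise, the $\beta_j$ are the moduli of the sine coefficients of the profile $b_0$. If $b_0(\zeta)=\zeta(\pi-\zeta)$, then $\beta_j=O(j^{-3})$, and an arbitrarily weak bounded sensor stabilizes the string. If $b_0\equiv1$, then $\beta_j$ is proportional to $1/j$ for odd $j$. The time-averaged energy then diverges under every scheme of finite rate.

## 6. Conclusion

For exponentially stabilizable linear evolution equations with additive Hilbert–Schmidt noise, we have found the critical observation rate for mean-square stabilization. It is the same for controlled sensors in white noise and for digital channels. Unlike its finite-dimensional counterpart, it is not determined by the unstable eigenvalues: it can be positive, or infinite, when there are none.

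Some questions remain. In the general theorem the sensor is limited in mean power, and we constructed pointwise bounded sensors only for the wave equation. Our digital coder uses private randomization and time-varying alphabets. Nonlinear drifts and multiplicative noise, which the maximum principle of [2] allows, are not treated here.
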